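# TENSORIZED TRANSFORMERS MATCH FULL ATTENTION AT ADDITIVE COST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Tensorized Transformers, whose blocks attend along one coordinate at a time, are known to approximate every continuous solution operator on a compact set. That theorem bounds neither depth nor width, and it leaves open how tensorized attention compares with full attention. We prove that every full-attention Transformer can be tensorized at an additive cost. Its blocks are reused, a constant number of channels is added, and on Hölder inputs the number of extra blocks is doubly logarithmic in the accuracy. Conversely, tensorization never saves more than a constant factor in size. We also give explicit size bounds. For an arbitrary continuous operator, the parameter count is logarithmic in a covering number of the input set, and one sinusoidal positional feature makes it constant. For semilinear parabolic systems, including the Navier–Stokes equations, $O(\log\log(1/\epsilon))$ parameters of polylogarithmic bit length suffice. All results concern the continuum model with softmax attention and layer normalization.

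## 1 INTRODUCTION

A neural surrogate for a partial differential equation (PDE) must pass information across a multidimensional domain. **Full attention** does so in one layer and is universal for continuous operators (Calvello et al., 2025). **Tensorized attention**, or axial attention (Ho et al., 2020), restricts each layer to coordinate lines. Anonymous (2026), which we call the source paper, shows in its Theorem 4.1 that this restriction preserves universality.

That proof chooses an integral neural operator, expands its kernels in tensor products, and realizes the factors by uniform averages. The number of terms is uncontrolled, and so is the size of the model. Remark 4.2 of the source paper hypothesizes that tensorization improves parameter efficiency and leaves the question to experiments.

We answer this question in the same model by *diagonal serialization*. We sample the input along a curve that nearly fills the domain, then store the samples so that every coordinate line contains all of them. Attention along any coordinate then acts as full attention over the curve, and no kernel has to be factorized. Our contributions are:

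- We simulate every full-attention Transformer with additive overhead, and prove a converse up to a constant factor (Theorem 4.1 and Corollary 4.2).
- We tensorize integral neural operators at a cost that does not involve the separation rank of their kernels (Corollary 4.3).
- We strengthen the source theorem, under its own hypotheses, to an explicit size bound (Theorem 5.1), and obtain doubly logarithmic size for a class of nonlinear PDEs (Theorem 5.2).

## 2 PROBLEM SETUP

After rescaling, $\Omega=[0,1]^d$ with $d\ge2$. A history variable counts as one more coordinate. Let $\mathcal A=C(\Omega;\mathbb R^{d_a})$ and $\mathcal U=C(\Omega;\mathbb R^{d_u})$. We write $|\cdot|$ for the maximum norm, $|\cdot|_2$ for the Euclidean norm, and $\|\cdot\|$ for the uniform norm.

The target $\mathcal G:K\to\mathcal U$ is continuous on a nonempty compact set $K\subset\mathcal A$. The *error* of a model $\mathcal T$ is $\sup_{a\in K}\|\mathcal T(a)-\mathcal G(a)\|$. We use

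$$\omega_K(h)=\sup_{a\in K,\ |x-x'|\le h}|a(x)-a(x')|,\qquad \ell(r)=\log\log(16+r),\qquad \operatorname{tri}(r)=\operatorname{dist}(r,2\mathbb Z).$$

The map $\operatorname{clip}$ projects each component onto $[0,1]$.

As in the source paper, the activation $\sigma$ is smooth, nonpolynomial, and globally Lipschitz; GELU is an example. The letter $c$ denotes constants that may change from line to line. Unless stated otherwise, they depend only on $d,d_a,d_u,\sigma$, the normalization stabilizers, and the dimension $m$ introduced next.

## 3 METHODS

We first fix the architecture (Section 3.1). We then describe the serialization (Section 3.2) and a convenient language for building models (Section 3.3).

### 3.1 TRANSFORMER ARCHITECTURE

**Attention and blocks.** Let $Q=[0,1]^m$ with $m\ge d$. For $J\subset\{1,\dots,m\}$, let $z[y]$ be $z$ with its coordinates in $J$ replaced by $y$. Define

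$$\operatorname{Att}_J(q,k,w)(z)=\frac{\int_{[0,1]^J}e^{\langle q(z),k(z[y])\rangle}w(z[y])\,dy}{\int_{[0,1]^J}e^{\langle q(z),k(z[y])\rangle}\,dy}.\tag{1}$$

A block acts on fields with $C$ channels by

$$\mathcal S_J=(\mathrm{Id}+\mathcal M\circ\mathcal N)\circ(\mathrm{Id}+\mathcal K_J\circ\mathcal N).\tag{2}$$

Here $\mathcal M$ is a two-layer MLP and $\mathcal K_J$ is multi-head attention of the form (1). Each normalization $\mathcal N$ centers a vector, divides the centered vector $v$ by $(|v|_2^2/C+\varepsilon_0)^{1/2}$, and applies its own gains and shifts. Queries and keys are also normalized within each head, with or without centering. Head counts and dimensions may differ between blocks.

**Models.** A Transformer on $Q$ applies an affine lifting to $(a(z_1,\dots,z_d),z)$, then $L$ blocks, then an affine readout evaluated at $z=(x,0)$. Its *width* $W\ge2$ bounds the channel count, the total head dimension, and the MLP widths. It therefore has $O(LW^2)$ parameters.

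The model has *full attention* if $J=\{1,\dots,m\}$ in every block. The usual case is $m=d$. It is *tensorized* if $m=d$ and $J$ cycles through $\{1\},\dots,\{d\}$.

By default, the only positional features are the coordinates. A model *with a sinusoid* also receives $\cos(\pi Nx_1)$, where the frequency $N$ is a parameter.

### 3.2 DIAGONAL SERIALIZATION

Fix an integer $n\ge2$ and an ordering $e_1,\dots,e_m$ of $0,\dots,m-1$ with $e_d=0$. Define $\gamma:[0,1]\to Q$ and $t:\Omega\to[0,1]$ by

$$\gamma_j(s)=\operatorname{tri}(n^{e_j}s),\qquad t(x)=\operatorname{tri}\big(2(x_1+\dots+x_d)\big).\tag{3}$$

**Lemma 3.1 (Equidistribution).** *The $n^m$ closed grid cells of side $1/n$ in $Q$ can be listed as $Q_0,\dots,Q_{n^m-1}$ so that $\gamma(I_l)\subset Q_l$, where $I_l=[ln^{-m},(l+1)n^{-m}]$.*

*Proof.* Reorder the coordinates so that $e_j=j-1$, and induct on $m$. The case $m=1$ is immediate. On $[i/n,(i+1)/n]$, the first coordinate stays in that interval, and $s'=\operatorname{tri}(ns)$ maps the interval affinely onto $[0,1]$. Since $\operatorname{tri}$ is even and $2$-periodic, $\gamma_j(s)=\operatorname{tri}(n^{j-2}s')$ for $j\ge2$. This is the curve in dimension $m-1$. □

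**Lemma 3.2 (Every line contains the curve).** *For every $j\le d$,*

$$\operatorname{Att}_{\{j\}}(q,k\circ t,w\circ t)(x)=\frac{\int_0^1e^{\langle q(x),k(s)\rangle}w(s)\,ds}{\int_0^1e^{\langle q(x),k(s)\rangle}\,ds}.$$

*Consequently, $\mathcal S_{\{j\}}(v\circ t)=(\mathcal Sv)\circ t$, where $\mathcal S$ is the block with the same weights attending over $[0,1]$.*

*Proof.* As $x_j$ runs through $[0,1]$, the argument defining $t$ runs through one period of $\operatorname{tri}$. Thus $t$ is uniformly distributed on every coordinate line. All other operations in a block are pointwise. □

### 3.3 ATTENTION PROGRAMS

A *program* on $Q$ has $W$ registers, each holding a continuous scalar field. Initially they hold the channels of $a(z_1,\dots,z_d)$, the coordinates, and zeros. The coordinates are never overwritten. Each *step* overwrites some registers with values of one of four kinds:

- **(P1)** affine functions of the registers, $\sigma$ of registers, or products of two registers;
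- **(P2)** averages $\operatorname{Att}_J(q,k,w)$ for one $J$ and $H$ heads, whose arguments are tuples of $h$ registers with $Hh\le W$;
- **(P3)** a *lookup* $w(z[\operatorname{clip}\varphi(z)])$ along $J$, where $w$ and $\varphi$ are tuples of registers;
- **(P4)** $r^{-1/2}$ for positive registers $r$.

The output is a tuple of registers evaluated at $(x,0)$. A program is *axial* if $m=d$ and every $J$ is a singleton.

For $\Lambda\ge4$, a program is *$\Lambda$-controlled* on $K$ if $\Lambda$ bounds $W$, all coefficients, and the uniform norms and Lipschitz constants of the inputs, and if every argument of (P4) is at least $1/\Lambda$.

**Example: Transformers.** A normalization consists of affine maps, products, and one inverse square root. A Transformer with $L$ blocks and width $W$ is therefore a program with $cL$ steps and $cW$ registers.

**Example: integral neural operators.** Consider layers $\sigma(Av(x)+\int\kappa(x,y)v(y)\,dy+b(x))$ (Kovachki et al., 2023). Let $\kappa$ and $b$ be $\sigma$-networks of depth $D$ whose layers, including the output, have at most $W$ units. With $z=(x,y)$, a lookup gives $v(y)$, and attention with zero logits gives the integral. Thus $L$ layers form a program on $[0,1]^{2d}$ with $cLD$ steps and $cW$ registers.

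## 4 APPROXIMATION THEORY

Our main theorem compares the two attention patterns model by model. Appendix A contains the supporting lemmas and the construction of the blocks.

**Theorem 4.1 (Tensorization at Additive Cost).** *Let $\mathcal F$ be a full-attention Transformer on $[0,1]^m$ with $L\ge1$ blocks, $C$ channels, and width $W$. Let $B\ge2$ bound its weights and the inputs in $K$. For every integer $n\ge2$, there is a tensorized Transformer $\mathcal T$ with at most $C+c$ channels such that*

$$\sup_{a\in K}\|\mathcal T(a)-\mathcal F(a)\|\le(BW)^{cL}\big(\omega_K(1/n)+1/n\big).\tag{4}$$

*Of its blocks, $L$ have the head counts, head dimensions, and MLP widths of $\mathcal F$. The others have one head, with head dimension and MLP width at most $c$. Their number is at most*

1. *$c\,\ell(n)$ with coordinate features only;*
2. *$c$ with a sinusoid;*
3. *$d+1$ with a continuous positional embedding that depends only on $d,m,n$.*

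*In case 1, if the inputs are $B$-Lipschitz, the weights of $\mathcal T$ are bounded by $\exp\big(c(L\log(BWn))^c\big)$.*

*Proof.* Let $v_0:Q\to\mathbb R^C$ be the lifted input of $\mathcal F$, and let $u$ be its readout on all of $Q$. Let $\tilde u:[0,1]\to\mathbb R^{d_u}$ be the readout obtained by running the same blocks on $v_0\circ\gamma$, with attention over $[0,1]$. Define a decoder

$$(\mathcal Dw)(x)=\frac{\int_0^1e^{-\beta|\gamma(s)-(x,0)|_2^2}\,w(s)\,ds}{\int_0^1e^{-\beta|\gamma(s)-(x,0)|_2^2}\,ds},\qquad\beta=cn^3.\tag{5}$$

We split the error into decoding, quadrature, and realization:

$$\|\mathcal T(a)-\mathcal F(a)\|\le\|\mathcal D(u\circ\gamma)-u(\cdot,0)\|+\|\tilde u-u\circ\gamma\|+\|\mathcal T(a)-\mathcal D\tilde u\|.\tag{6}$$

For the first term, Lemma 3.1 shows that the squared distance in (5) has minimum at most $m/n^2$. It is $cn^m$-Lipschitz in $s$. Lemma A.2, with $\eta=n^{-2}$, therefore places all but $1/n$ of the decoder's mass on points with $|\gamma(s)-(x,0)|\le c/n$. We have $\|u\|\le(BW)^{cL}$, and Lemma A.1 gives

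$$|u(z)-u(z')|\le(BW)^{cL}\big(\omega_K(|z-z'|)+|z-z'|\big).$$

Since $\omega_K$ is subadditive, the first term satisfies (4).

For the second term, take the disjoint union of the sets $Q_l\times I_l$ with normalized Lebesgue measure. Both marginals of this probability space are uniform. Running the blocks of $\mathcal F$ on this space therefore gives the readout $u(z)$ from the field $(z,s)\mapsto v_0(z)$, and the readout $\tilde u(s)$ from the field $(z,s)\mapsto v_0(\gamma(s))$. By Lemma 3.1, the two fields differ by at most $cB(\omega_K(1/n)+1/n)$. Apply Lemma A.1 and evaluate at $(\gamma(s),s)$. The second term also satisfies (4).

For the third term, start from $a$ and look up along coordinate $j$ at position $\gamma_j(x_d)$, for $j=1,\dots,d-1$. Because $\gamma_d(s)=s$, the result is $a(\gamma_1(x_d),\dots,\gamma_d(x_d))$. A lookup along coordinate $d$ at $t(x)$, followed by the lifting of $\mathcal F$, gives $v_0\circ\gamma\circ t$. By Lemma 3.2, the $L$ blocks of $\mathcal F$ now produce $\tilde u\circ t$, whichever coordinates they attend along. By the same lemma, one further attention layer gives $\mathcal D\tilde u$.

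Appendix A.4 implements these operations with blocks of the form (2) to accuracy $1/n$, with the stated sizes and weights. Adding the three bounds proves (4). □

**Corollary 4.2 (Comparison of Rates).** *Let $K$ be bounded in a Hölder space and let $0<\epsilon<1$. All models below use coordinate features only, and $c$ may depend on $K$.*

*(a) Suppose a full-attention Transformer with parameters $L,C,W,B$ as above has error at most $\epsilon$. Then a tensorized Transformer with $C+c$ channels and*

$$L+c\big(\log L+\ell(BW/\epsilon)\big)$$

*blocks has error at most $2\epsilon$.*

*(b) Suppose a tensorized Transformer with $L$ blocks and width $W$ has error less than $\epsilon$. Then so does a full-attention Transformer on $\Omega$ with $cL$ blocks and width $cW$.*

*Proof.* For (a), take $n=\lceil((BW)^L/\epsilon)^c\rceil$ in Theorem 4.1. For (b), write the model as a program and apply Lemmas A.3 and A.4. Part (b) needs only compactness of $K$, and its constant is independent of $K$. □

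**Corollary 4.3 (Tensorization of Programs).** *Consider a $\Lambda$-controlled program with $S$ steps and $W$ registers. For $0<\epsilon<1$, it is approximated within $\epsilon$ on $K$ by a tensorized Transformer with width $cW$ and $c(S+\ell(\Lambda/\epsilon))$ blocks. The weights are bounded by $\exp\big(c(2^S\log(\Lambda/\epsilon))^c\big)$.*

*Proof.* Lemmas A.3 and A.4 give a full-attention Transformer on $Q$ within $\epsilon/2$ of the program, with $L\le cS$ and $B\le(\Lambda/\epsilon)^{c^S}$. Apply case 1 of Theorem 4.1 with $n=\lceil((BW)^L/\epsilon)^c\rceil$. Then $\log n\le c^S\log(\Lambda/\epsilon)$, which gives both bounds. □

*Remark 4.4.* Corollary 4.2(b) limits the efficiency hypothesis of the source paper. With unrestricted weights, as in that paper's theory, there is no operator for which tensorization reduces $LW^2$ by more than a constant factor.

In the other direction, the count $d+1$ in Theorem 4.1 cannot be lowered below $d-1$. One full-attention block approximates $a\mapsto\int_\Omega a$. Fewer than $d$ tensorized blocks never attend along coordinate $d$, so on the face $x_d=0$ they cannot distinguish $a=0$ from $a=x_d$.

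## 5 EXPLICIT SIZE BOUNDS

We now bound the model size directly in terms of the target, first for arbitrary operators and then for PDEs.

### 5.1 CONTINUOUS OPERATORS

Let $R\ge1$ bound the inputs and outputs of $\mathcal G$, and let $0<\epsilon<1$. Choose $\delta\in(0,\epsilon/4]$ and an integer $n\ge2$ such that

$$\|a-a'\|\le6\delta\ \Rightarrow\ \|\mathcal Ga-\mathcal Ga'\|\le\epsilon/4,\qquad\omega_K(1/n)\le\delta,\qquad\omega_{\mathcal G(K)}(2d/n)\le\delta.\tag{7}$$

Compactness makes these choices possible. Let $M$ be the size of a $\delta$-net contained in $K$.

**Theorem 5.1 (Quantitative Universality).** *There is a one-head tensorized Transformer with error less than $\epsilon$, width $c$, and at most*

$$c\big(\log(Mn)+\ell(R/\delta)\big)$$

*blocks. With a sinusoid, $c$ blocks suffice. In that case a single finite architecture serves every $K$, $\mathcal G$, and $\epsilon$.*

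The proof is in Appendix A.5. The first statement contains Theorem 4.1 of the source paper. If the operator, its inputs, and its outputs are uniformly Hölder, and $M$ grows polynomially in $1/\delta$, it gives $O(\log(1/\epsilon))$ parameters.

### 5.2 PARABOLIC SYSTEMS

On the unit torus, consider

$$\partial_tu=\nu\Delta u+f_0(u)+\Pi\operatorname{div}f_1(u),\qquad u(\cdot,0)=a.\tag{8}$$

Here $\nu>0$, the maps $f_0,f_1$ are polynomial, and $\Pi$ is the identity or the Leray projector. This covers the Allen–Cahn, scalar viscous Burgers, and incompressible Navier–Stokes equations. Time is rescaled so that $\mathcal G(a)=u(\cdot,1)$.

**Theorem 5.2 (Doubly Logarithmic Size).** *Let $K$ consist of periodic data with a common Lipschitz bound. Assume their continuous mild solutions exist on $[0,1]$ and are uniformly bounded. For $0<\epsilon<1/4$, there is a tensorized Transformer with coordinate features only, error at most $\epsilon$, width $c$, and $c\,\ell(1/\epsilon)$ blocks. Each weight has at most $c(\log(1/\epsilon))^c$ binary digits. The constants may depend on the equation and on $K$.*

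The proof, in Appendix A.6, runs a quadratically convergent iteration on the solution and on the kernel of its inverse linearization. Corollary 4.3 lets a tensorized model store and compose such kernels at constant width.

### 5.3 RELATED WORKS

**Restricted attention.** Yun et al. (2020) and Zaheer et al. (2020) prove universality of sparse Transformers on finite sequences. Zaheer et al. also give a conditional lower bound for simulating full attention on the same tokens. That bound does not apply to the continuum model. Cheng et al. (2026) approximate operators of low axial rank by one parallel axial block. Theorem 4.1 assumes no structure of the target and preserves the size of a given model. We know of no earlier simulation of this kind.

**General operators.** Yan et al. (2026) give the closest quantitative result for Transformers. They use algebraically many parameters for Hölder operators on input sets with polynomial covering numbers, with errors measured in $L^2$. Theorem 5.1 also uses partitions of unity on inputs and outputs, but has a logarithmic parameter count. Their weights are polynomially bounded and ours are not.

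Fixed-size approximation in finite dimensions is known for special activations (Yarotsky, 2021; Zhang et al., 2022), including for Transformers of fixed sequence length (Li et al., 2026). Schwab et al. (2023) apply such activations to operators, with sizes that grow with the accuracy.

**PDE operators.** Table 1 lists the closest bounds. Their architectures, norms, and hypotheses differ from ours. Our count includes every kernel and positional feature.

Table 1: Size bounds for nonlinear parabolic solution operators.

| Work | Equation | Bound |
|---|---|---|
| Kovachki et al. (2021) | Navier–Stokes | Size algebraic in $1/\epsilon$ |
| Furuya et al. (2025) | Semilinear parabolic | Depth $O(\log^2(1/\epsilon))$, algebraically many neurons |
| Schaeffer (2026) | 2D Navier–Stokes | Polylogarithmic depth, nonlinear block of size $O(\log(1/\epsilon))$, plus spectral layers |
| Theorem 5.2 | Eq. (8) | $O(\log\log(1/\epsilon))$ parameters in total |

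**Techniques.** Quadrature along space-filling curves is classical (see He & Owen, 2016), and the diagonal layout is a form of skewed storage (Budnik & Kuck, 1971). Composition of triangle waves follows Telgarsky (2016). Squaring the frequency by reusing a stored function parallels Davenport & Heintz (1988). Our staircase and table encoding adapt Zhang et al. (2022) and Li et al. (2026). We also use finite differences of the activation (Kidger & Lyons, 2020), the iteration of Ulm (1967), and the reference channels of the source paper's Lemma C.6.

## 6 DISCUSSION

In the continuum model, restricting attention to coordinate lines costs an additive number of blocks and saves at most a constant factor. The universality theorem for tensorized Transformers thus extends to a comparison of approximation rates for each individual operator.

The results have three limitations. First, they count parameters and not arithmetic operations. A discretization must resolve $n^m$ pieces of the curve on each line, so we claim no speedup on a fixed grid. Second, the weights can be large, and we do not address training. Theorem 5.1 stores a table in a few very long numbers. It gives no saving in bits, which information-theoretic bounds rule out for general Lipschitz operators (Lanthaler, 2024). Theorems 4.1 and 5.2 do not use this encoding. Third, we do not prove that the doubly logarithmic terms, or the depth in Theorem 5.1, are necessary with coordinate features alone.

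## A LEMMAS AND PROOFS

### A.1 BASIC ESTIMATES

For a probability measure $\mu$ and bounded $f,w$, let $E_fw=\int e^fw\,d\mu/\int e^f\,d\mu$. The derivative of this average along a segment of logits is a covariance. Hence

$$|E_fw-E_{f'}w'|\le\|w-w'\|+2\|w\|\,\|f-f'\|.\tag{9}$$

**Lemma A.1 (Stability).** *Let $\mathcal S$ be a composition of $L$ blocks of width $W$ with weights bounded by $B\ge2$, attending over an arbitrary probability space. For bounded fields,*

$$\|\mathcal Sv-\mathcal Sv'\|\le(BW)^{cL}\|v-v'\|,\qquad|\mathcal Sv(z)-\mathcal Sv(z')|\le(BW)^{cL}|v(z)-v(z')|.$$

*The first bound also holds for tensorized blocks. On inputs bounded by $B$, either kind of model is $(BW)^{cL}$-Lipschitz in its weights.*

*Proof.* Each normalization is bounded by $(BW)^c$ and has Lipschitz constant at most $(BW)^c$ in its argument and parameters. The same follows for the queries, keys, values, and MLP branches. Now apply (9), on each line in the tensorized case. For the second bound, the averages at $z$ and $z'$ differ only through their queries. Multiply the resulting constants over the blocks. □

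**Lemma A.2 (Concentration).** *Let $U$ be $\Lambda$-Lipschitz on $[0,1]^p$, let $f$ be bounded, and let $0<\eta\le\Lambda$. Under the density proportional to $e^{f-\beta U}$, the set $\{U>\min U+2\eta\}$ has mass at most $e^{2\|f\|}(\Lambda/\eta)^pe^{-\beta\eta}$.*

*Proof.* We have $U\le\min U+\eta$ on a subcube of side $\eta/\Lambda$ containing a minimizer. Use this subcube to bound the normalizing integral from below. □

**Chaining.** Suppose that each of $S$ successive maps can be approximated to any accuracy $\eta$ on its exact inputs, by a map that is Lipschitz on their unit neighborhood. To obtain final accuracy $\delta_S=\delta<1$, work backward. Approximate map $i$ within $\delta_i/2$, let $\lambda_i\ge1$ be the Lipschitz constant of that approximation, and put $\delta_{i-1}=\delta_i/(2\lambda_i)$. By induction, the error after map $i$ is at most $\delta_i$.

If accuracy $\eta$ requires coefficients and Lipschitz constants at most $(\Lambda/\eta)^c$, then all the chosen coefficients are at most $(\Lambda/\delta)^{c^S}$.

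### A.2 REALIZATION OF PROGRAMS

Call a block *bare* if all its normalizations are removed.

**Lemma A.3 (Bare realization).** *Let a program with $S$ steps and $W$ registers be defined on $K$, and let $0<\delta<1$. Its final registers are approximated within $\delta$, uniformly on $K$, by $cS$ bare full-attention blocks on $Q$ of width $cW$. For an axial program, the blocks may instead be tensorized. For a $\Lambda$-controlled program, the weights are at most $(\Lambda/\delta)^{c^S}$.*

*Proof.* Every step is continuous in the uniform norm, so the exact states form compact families. They are bounded and equicontinuous, and the arguments of (P4) are bounded away from zero. In the controlled case, induction using (9) bounds all registers and their Lipschitz constants by $\Lambda^{c^S}$.

Enlarge $\Lambda$ to include these bounds. We make three successive reductions and apply chaining to each. Temporary registers are cleared after use.

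*Removing (P3) and (P4).* For a lookup, average $w(z[y])$ with logits $-\beta U$, where $U=|y-\varphi(z)|_2^2$. Clipping is the Euclidean projection onto the cube, so

$$U-\min U\ge|y-\operatorname{clip}\varphi(z)|_2^2.$$

Lemma A.2 and equicontinuity give uniform convergence as $\beta\to\infty$.

For a register $r\in[1/\Lambda,\Lambda]$, use one head along one coordinate, with value $\Lambda y$ and $U=(r(z)\Lambda^2y^2-1)^2$. Here $\min U=0$ and $|\Lambda y-r^{-1/2}|\le\sqrt{\Lambda U}$, so Lemma A.2 applies again. In both cases the logits are inner products of at most $c$ polynomial features, which $c$ steps of type (P1) provide.

*Passing to full attention.* Omit this reduction if tensorized blocks are wanted. In (P2), also integrate over the coordinates $y'$ outside $J$, and add $-\beta|y'-z_{J^c}|_2^2$ to the logits. This adds at most $c$ dimensions per head. Lemma A.2 concentrates $y'$ near $z_{J^c}$. Conditional on such a $y'$, (9) shows that the average over $y$ is close to the desired one.

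*Passing to blocks.* Choose $b_1,b_2$ with $\sigma'(b_1)\ne0$ and $\sigma''(b_2)\ne0$. For $|r|\le\Lambda\le1/h$, the expressions

$$\frac{\sigma(b_1+hr)-\sigma(b_1)}{h\sigma'(b_1)},\qquad\frac{\sigma(b_2+hr)-2\sigma(b_2)+\sigma(b_2-hr)}{h^2\sigma''(b_2)}\tag{10}$$

approximate $r$ and $r^2$ within $ch\Lambda^3$. Polarization gives products. A residual MLP of width $cW$ therefore performs (P1), by adding the new values and subtracting the old ones. For (P2), attention writes into zero channels, and an affine step moves the result and clears them. In the tensorized case, identity blocks are inserted until the required coordinate comes up.

In the controlled case, accuracy $\eta$ in each reduction needs only $\beta,1/h\le(\Lambda/\eta)^c$. By (9), the local Lipschitz constants obey a bound of the same form. Chaining gives the weight bound. □

**Lemma A.4 (Normalization).** *Given $L$ bare blocks on $C$ channels and $C'>C$, set*

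$$\iota_\eta(v)=\eta\Big(v,-\sum_iv_i,0,\dots,0\Big)\in\mathbb R^{C'}.$$

*There are $L$ blocks of the form (2), with head dimensions larger by one, that map $\iota_\eta(v)$ to $\iota_\eta(v')$, where $v'$ approximates the bare output. Let $\Lambda\ge2$ bound $C'$, the width, the weights, and $\|v\|$. The error is at most $\eta^2\Lambda^{cL^2}$ whenever this number is at most one, and the new weights are at most $\Lambda^c/\eta$.*

*Proof.* The vector $\iota_\eta(v)$ has mean zero. With gain $\sqrt{\varepsilon_0}/\eta$ and zero shift, normalization returns

$$v\,\big(1+|\iota_\eta(v)|_2^2/(C'\varepsilon_0)\big)^{-1/2}=v+O(\eta^2)$$

on the first $C$ channels. Encode the queries and keys in the same way, with gain zero on the appended coordinate. This works with or without centering, and the gains absorb the scaling by head dimension. Compose every branch output with $\iota_\eta$.

The bare states are bounded by $\Lambda^{cL}$. Near them, (9) shows that each bare block is $\Lambda^{cL}$-Lipschitz and is perturbed by at most $\eta^2\Lambda^{cL}$. Summing over the blocks gives the claim. □

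### A.3 DERIVED OPERATIONS

**Lemma A.5 (Subroutines).** *The following use $c$ registers and attend along single coordinates.*

*(a) The functions $\operatorname{clip}r$, $r_+$, $1/r$ for $r>0$, and $e^{-r}$ for $r\ge0$ each take $c$ steps.*

*(b) After $c\,\ell(N)$ preparatory steps, $\operatorname{tri}(r)$ takes $c$ steps for $0\le r\le N$. With a sinusoid, the preparation counts as $c$ steps in the depth and width bounds of Lemma A.3.*

*(c) Given (b) with $N\ge2E+2$, a sum over $l=0,\dots,E-1$ takes $c$ steps beyond one evaluation of the summand. It uses a coordinate on which the summand does not otherwise depend.*

*(d) For $|\theta|\le\Theta$ with $\Theta\ge2$, the value $\cos\theta$ is computed within $\eta<1$ in $c\,\ell(\Theta/\eta)$ steps, with coefficients at most $(\Theta/\eta)^c$.*

*Proof.* (a) A lookup of $z_1$ at $r$ gives $\operatorname{clip}r$. If $|r|\le\Lambda$, then $r_+=\Lambda\operatorname{clip}(r/\Lambda)$. Squaring (P4) gives $1/r$. With $h=r+1$, the average of $y$ under logits $hy$ equals $(1-e^{-h})^{-1}-1/h$. Solving for $e^{-h}$ uses only reciprocals of numbers at least one.

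(b) Start from $\operatorname{tri}(2z_1)=\operatorname{clip}(2z_1)-\operatorname{clip}(2z_1-1)$. Looking up the register $\operatorname{tri}(N'z_1)$ at its own value gives $\operatorname{tri}(N'^2z_1)$. After $c\,\ell(N)$ steps we have $N\le N'\le N^2$, assuming $N\ge2$. A lookup at $r/N'$ then returns $\operatorname{tri}(r)$.

Given the feature $\cos(\pi Nz_1)$, a lookup at $z_1/N$ gives $\cos(\pi z_1)$. Average $y$ with logits $-\beta(\cos\pi y-\cos\pi Nz_1)^2$. By Lemma A.2 and uniform continuity of $\arccos$, this converges uniformly to $\operatorname{tri}(Nz_1)$. Include this approximation in the first reduction of Lemma A.3.

(c) Put $r=Ez_j$ and define

$$l(z_j)=r-\tfrac12\operatorname{tri}(2r)\in[0,E],\qquad\chi(z_j)=\big(4-8\operatorname{tri}(2r+\tfrac32)\big)_+.$$

For each integer $i$, we have $l=i$ when $r\in[i,i+\frac12]$. The weight $\chi$ vanishes outside these intervals and has integral one in $r$ on each of them. Hence, exactly,

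$$\sum_{l=0}^{E-1}g(l)=E\int_0^1\chi(z_j)\,g(l(z_j))\,dz_j.\tag{11}$$

(d) Store the Chebyshev polynomial $T_N(2z_1-1)$, starting with $N=2$. Since $T_N\circ T_N=T_{N^2}$, one lookup squares the degree. Stop when $N\ge\Theta^2/\eta$, and look up $T_N(1-\theta^2/(2N^2))$. Because $T_N(\cos(\theta/N))=\cos\theta$ and $|T_N'|\le N^2$ on $[-1,1]$, the error is at most $\theta^4/(24N^2)\le\eta$. □

### A.4 CONSTRUCTION FOR THEOREM 4.1

We bound the third term of (6). The model has $C'=C+c$ channels in three groups: $C$ main channels, auxiliary channels stored through $\iota_\eta$, and two reference channels. The main and reference channels start at zero.

**Positional features.** Besides $a(x)$, $x$, and $1$, the auxiliary channels need

$$x_j^2\ \text{ and }\ \gamma_j(x_d)\quad(j\le d),\qquad t(x),\qquad\gamma(t(x)),\qquad|\gamma(t(x))|_2^2.\tag{12}$$

In case 3, these form the positional embedding. Otherwise, apply Lemma A.5(b) with $N=2dn^m$, followed by Lemma A.3. This approximates (12) with $c\,\ell(n)$ bare blocks in case 1 and $c$ bare blocks in case 2. One head suffices because there are only $c$ registers, which can be treated one at a time. Pad these blocks to complete sweeps.

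**Gathering.** Each of the $d$ lookups in the proof of Theorem 4.1 is approximated by one bare attention layer. It uses logits $2\beta'\varphi(x)y_j-\beta'y_j^2$ with large $\beta'$ and writes into fresh auxiliary channels. The required features are in (12). Lemma A.4 supplies the normalizations for all blocks so far.

Let $P$ be the centering projection on $\mathbb R^C$, and put $\lambda=(C'/C)^{1/2}$. The MLP of the last gathering block writes $\lambda Pv$ into the main channels, where $v$ approximates $v_0\circ\gamma\circ t$. It also writes the readout of $v$ into an auxiliary group $o$. Both are affine in $d_a+m$ stored values, so $c$ hidden units suffice by (10).

**Reusing the blocks.** The whole state has mean zero. Its squared normalization denominator is

$$\frac{\lambda^2|Pv|_2^2}{C'}+\varepsilon_0+O(\eta^2)=\frac{|Pv|_2^2}{C}+\varepsilon_0+O(\eta^2).$$

Use the shifts of $\mathcal F$, and its gains divided by $\lambda$, on the main channels. Normalization then returns $\mathcal N(v)+O(\eta^2)$.

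Keep all inner weights of each branch, including its query–key normalization. If the branch output is $h$, write $\lambda Ph$ into the main channels, and add the linear part of the readout of $h$ to $o$. This preserves the form of the state. As $\eta\to0$, these $L$ blocks act as the blocks of $\mathcal F$ along single coordinates. By Lemmas 3.2 and A.1, $o$ approximates $\tilde u\circ t$.

**Decoding.** Let the output bias of the last reused MLP write $(\rho,-\rho)$ into the reference channels. The next normalization denominator equals $(2\rho^2/C'+\varepsilon_0)^{1/2}$ up to relative error $O(\rho^{-2})$. A constant gain therefore recovers the auxiliary values.

One head now uses values $o$ and logits

$$2\beta\langle(x,0),\gamma(t(x[y]))\rangle-\beta|\gamma(t(x[y]))|_2^2,$$

with queries and keys encoded as in Lemma A.4. By Lemma 3.2, it approximates $\mathcal D\tilde u$. It writes into fresh auxiliary channels, which the affine readout extracts.

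**Choice of parameters.** By Lemma A.1 and (9), the reused blocks and the decoder amplify errors by at most $((BW)^Ln)^c$. First choose the bare positional and gathering blocks with accuracy $((BW)^Ln)^{-c}$, for a sufficiently large $c$. Then take $\eta$ small and $\rho$ large. The third term of (6) is then at most $1/n$.

In case 1 with $B$-Lipschitz inputs, the operations before the lifting form a $(Bn)^c$-controlled program with $S\le c\,\ell(n)$ steps. Since $c^S\le(\log(16+n))^c$, Lemma A.3 bounds the logarithms of their weights by $c(L\log(BWn))^c$. Lemma A.4 and the two denominator estimates allow the same bound for $\log(1/\eta)$ and $\log\rho$. □

### A.5 PROOF OF THEOREM 5.1

We construct an axial program with $c$ registers and $c$ steps beyond the preparation in Lemma A.5(b).

Take $m=d$ and $y_l=\gamma(l/n^d)$ for $0\le l<n^d$. By Lemma 3.1, every point of $\Omega$ is within $1/n$ of some $y_l$. Let $a_0,\dots,a_{M-1}$ be the net. Using Lemma A.5(c), coordinate $1$ carries the index $i$ and coordinate $d$ carries the index $l$. The gathering lookups, with the last one taken at $l/n^d$, give $a(y_l)$.

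**Tables.** Put $E=Mn^d$ and $b=\lceil4R/\delta\rceil$. Given $r_0,\dots,r_{E-1}\in[0,1]$, set

$$g_e=\lfloor br_e/2\rfloor\le b-1,\qquad\theta=2\sum_{e<E}g_eb^{e-1}.$$

In $\theta b^{-e}$, the terms with larger index are even integers, and those with smaller index sum to less than $2/b$. Modulo $2$, this number therefore lies in $[2g_e/b,2(g_e+1)/b)$, as does $r_e$. It follows that

$$|\operatorname{tri}(\theta b^{-e})-r_e|\le2/b.$$

Lemma A.5 evaluates this expression in $c$ steps. Take $e=in^d+l$ and one number $\theta$ per channel. After rescaling to $[-R,R]$, we obtain registers $A_{il}$ and $U_{il}$ within $\delta$ of $a_i(y_l)$ and $(\mathcal Ga_i)(y_l)$.

**Selecting inputs.** With $p$ ranging over the input channels, compute

$$w_i=\Big(1-\frac1\delta\sum_{l,p}\big(|a(y_l)_p-(A_{il})_p|-2\delta\big)_+\Big)_+,\qquad u_l=\frac{\sum_iw_iU_{il}}{\sum_iw_i}.$$

If $\|a-a_i\|\le\delta$, then $w_i=1$, so the denominator is at least one. If $w_i>0$, then $|a(y_l)-a_i(y_l)|\le4\delta$ for all $l$, and hence $\|a-a_i\|\le6\delta$. By (7),

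$$|u_l-(\mathcal Ga)(y_l)|\le\delta+\epsilon/4.$$

**Interpolation.** Attend along coordinate $d$ with logits $-\beta|x-y_l|_2^2$ and values $\chi u_l$ and $\chi$. The second average is positive. By (11), the ratio of the two averages is

$$\frac{\sum_le^{-\beta|x-y_l|_2^2}\,u_l}{\sum_le^{-\beta|x-y_l|_2^2}}.$$

Some $y_l$ has $|x-y_l|_2\le\sqrt d/n$. As $\beta\to\infty$, the points with $|x-y_l|>2d/n$ therefore receive uniformly vanishing weight. The error is at most $2\delta+\epsilon/4+o(1)\le3\epsilon/4+o(1)$.

All arguments of $\operatorname{tri}$ lie in $[0,4b^E]$, and $\ell(4b^E)\le c(\log(Mn)+\ell(R/\delta))$. Lemmas A.3–A.5 now give both statements. Treating registers one at a time gives one head. Padding with identity blocks and zero channels makes the architecture with a sinusoid independent of the target. □

### A.6 PROOF OF THEOREM 5.2

In this section $t$ denotes time. Fields are continuous functions on $D=\Omega\times[0,1]$, and operator norms are taken with respect to the uniform norm.

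**Mild formulation.** Let $\Psi_t$ be the periodic heat kernel, and let $\Phi_t$ be the kernel of $(h_0,h_1)\mapsto e^{\nu t\Delta}(h_0+\Pi\operatorname{div}h_1)$. With $f=(f_0,f_1)$, the solution satisfies

$$u=g+Vf(u),\qquad g(t)=\Psi_t*a,\qquad(Vh)(t)=\int_0^t\Phi_{t-s}*h(s)\,ds.$$

On $\mathbb R^d$, the gradient of the kernel of $\Pi e^{\nu t\Delta}$ is bounded by $c(\sqrt t+|x|)^{-d-1}$ (Lemarié-Rieusset, 2002, Proposition 11.1). Periodization does not increase $L^1$ norms. Also, $\partial_t\Phi_t=\nu\Delta\Psi_{t/2}*\Phi_{t/2}$. Thus

$$\|\Phi_t\|_{L^1}\le ct^{-1/2},\qquad\|\partial_t\Phi_t\|_{L^1}\le ct^{-3/2}\qquad(0<t\le2).\tag{13}$$

**Approximating the kernels.** Fix a small $\eta>0$. The Fourier coefficients of $\Psi_t$ and $\Phi_t$ are $e^{-4\pi^2\nu t|\xi|_2^2}$ times polynomials in $\xi$ and $1/\max\{1,|\xi|_2^2\}$. For $t\ge\eta$, the modes with $|\xi|>\lceil1/\eta\rceil$ contribute at most $c\eta$. Drop these modes, and evaluate the remaining sines and cosines within $\eta^{d+2}$. The resulting kernels $\tilde\Psi_t,\tilde\Phi_t$ are uniformly within $c\eta$ of the originals for $t\ge\eta$.

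Put $g_\eta(t)=\tilde\Psi_{t+\eta}*a$, integrating over $\Omega$. Let $V_\eta$ have the kernel

$$\operatorname{clip}\big((t-s)/\eta\big)\,\tilde\Phi_{(t-s)_++\eta}(x-y).$$

By (13), the time shift changes $V$ by at most $c\int_0^1\min\{r^{-1/2},\eta r^{-3/2}\}\,dr\le c\sqrt\eta$. The cutoff contributes at most $c\sqrt\eta$. Using the Lipschitz bound on $a$ as well, we obtain

$$\|V_\eta-V\|+\|g_\eta-g\|\le c\sqrt\eta.\tag{14}$$

We use a program on $D^3$, so $m=3(d+1)$. Fields depend on the first factor and kernels on the first two. Lookups permute the factors, and the third factor carries sums and integrals. Applying or composing stored kernels takes $c$ steps. By Lemma A.5, computing $g_\eta$ and the kernel of $V_\eta$ takes $c\,\ell(1/\eta)$ steps.

**Initialization.** Put $A=I-Vf'(u)$, where $f'(u)$ acts by multiplication. Iterating the first bound in (13) with the beta integral gives

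$$\|(Vf'(u))^j\|\le c^j/\Gamma(1+j/2).$$

Hence $A$ has a uniformly bounded inverse on $K$, and its Neumann series converges uniformly.

Let $R$ bound the solutions. Start the Picard iteration $w\mapsto g+Vf(w)$ at zero, clipping each component to $[-R,R]$ after every step. Since $f$ is Lipschitz on this box, the same estimate bounds the error after $j$ steps by $Rc^j/\Gamma(1+j/2)$.

Fix $s_*>0$. Choose, in this order, a number $j_0$ of Neumann terms, a number of Picard steps, and an upper bound on $\eta$. Let $u_0$ be the Picard iterate computed with $g_\eta,V_\eta$, and put $Y_0=\sum_{j<j_0}(V_\eta f'(u_0))^j$. By (14), the choices can be made independently of $a$ and $\epsilon$ so that

$$\|u_0-u\|\le s_*,\qquad\|I-Y_0A\|\le s_*.$$

**Quadratic iteration.** Let $F_\eta(w)=w-g_\eta-V_\eta f(w)$ and $A_\eta(w)=I-V_\eta f'(w)$. Iterate

$$u_{j+1}=u_j-Y_jF_\eta(u_j),\qquad Y_{j+1}=2Y_j-Y_jA_\eta(u_{j+1})Y_j.$$

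Each $Y_j$ is the identity plus an integral operator with a continuous kernel. One iteration therefore takes $c$ steps and reuses $c$ registers. Direct expansion gives

$$\begin{aligned}u_{j+1}-u&=(I-Y_jA)(u_j-u)-Y_j\big(F_\eta(u_j)-A(u_j-u)\big),\\ I-Y_{j+1}A&=(I-Y_jA)^2+Y_j\big(A_\eta(u_{j+1})-A\big)Y_jA.\end{aligned}$$

Put $s_j=\max\{\|u_j-u\|,\|I-Y_jA\|\}$. If $s_j\le1$, then $\|Y_j\|\le2\|A^{-1}\|$. Taylor's theorem and (14), applied to the first identity and then the second, give

$$s_{j+1}\le c_1(s_j^2+\sqrt\eta),$$

where $c_1\ge1$ is independent of $s_*$. Take $s_*=1/(4c_1)$ and require $4c_1^2\sqrt\eta\le1/2$. Induction yields

$$2c_1s_j\le\max\{2^{-2^j},\,4c_1^2\sqrt\eta\}.$$

Choose $\eta$ to be a sufficiently small multiple of $\epsilon^2$. After $c\,\ell(1/\epsilon)$ iterations, the error is at most $\epsilon/3$. A lookup extracts the slice $t=1$.

The program has $c$ registers and $S\le c\,\ell(1/\epsilon)$ steps. Its coefficients are at most $\epsilon^{-c}$, and all its reciprocals have arguments at least one, so it is $\epsilon^{-c}$-controlled. Corollary 4.3 realizes it within $\epsilon/3$ at the stated depth and width, with weights at most $\exp(c(\log(1/\epsilon))^c)$. By Lemma A.1, rounding the weights to $c(\log(1/\epsilon))^c$ binary digits adds at most $\epsilon/3$. □
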